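\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\tscalar}[2]{\langle #1,#2\rangle_\T}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\interior}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Tropicalizing the entropic central path by taking midpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Allamigeon, Aznag, Gaubert and Hamdi (2020) proved that the entropic central path of a linear program over Puiseux series has a logarithmic limit, given by the tropical barycenters of the sublevel sets of the objective. We give a short proof of their theorem. A convex set contains the midpoints of its points, and two applications of this fact place each coordinate of the central path within a factor $2^{n+2}$ of the value of a linear program, where $n$ is the dimension. The factor disappears in the logarithmic limit. The proof uses neither asymptotics of integrals nor self-concordance.
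\end{abstract}

\maketitle

\section{Introduction}

Let $\Pcal \subset \R^n$ be a closed convex set with nonempty interior that contains no line. Its \emph{entropic barrier} is the function
\[
f^*_\Pcal(x) \coloneqq \sup_{\theta \in \R^n} \bigl(\scalar{\theta}{x} - f_\Pcal(\theta)\bigr) \, , \qquad \text{where} \quad f_\Pcal(\theta) \coloneqq \log \int_\Pcal e^{\scalar{\theta}{x}} \, dx \, .
\]
On convex bodies, Bubeck and Eldan~\cite{BE15} showed that this barrier is self-concordant with parameter $(1+o(1))n$, and Chewi~\cite{Che21} lowered the parameter to $n$. Given an objective vector $c$, the \emph{entropic central path} sends $\mu > 0$ to the minimizer $\Ccal_{\Pcal,c}(\mu)$ of $\scalar{c}{x} + \mu f^*_\Pcal(x)$ over $\interior \Pcal$.

Interior point methods track central paths, so the shape of these curves limits how fast the methods can be. Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ18} studied this shape by letting the input depend on a large parameter $t$ and taking logarithms in base $t$. They deduced that log-barrier methods are not strongly polynomial. Allamigeon, Aznag, Gaubert and Hamdi~\cite{AAGH20} then found that the entropic barrier leads to the same limit curve as the logarithmic one. The purpose of this note is to give a simpler proof of their main theorem.

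To state it, let $\K$ be the ordered field of absolutely convergent generalized real Puiseux series in $t$, and let $\val \colon \K \to \T \coloneqq \R \cup \{-\infty\}$ map a series to its leading exponent. A polyhedron $\bm\Pcal = \{\bm x \in \K^n \colon \bm A \bm x \leq \bm b\}$ specializes to the real polyhedron $\bm\Pcal(t) \coloneqq \{x \in \R^n \colon \bm A(t) x \leq \bm b(t)\}$ for $t \gg 1$, that is, for all sufficiently large $t$. Inequalities, valuations and logarithms of vectors are taken entrywise, and $\tscalar{x}{y} \coloneqq \max_i (x_i + y_i)$.

\begin{theorem}[{\cite[Theorem~1]{AAGH20}}]\label{th:main}
Let $\bm\Pcal \subset \K^n$ be a polyhedron and $\bm c \in \K^n$. Assume that
\begin{enumerate}
\item[(i)] $0 \in \bm\Pcal$ and $\bm\Pcal \subset \K_{\geq 0}^n$;
\item[(ii)] $\val \bm\Pcal$ is regular, meaning that it is the closure of its interior;
\item[(iii)] every entry of $\bm c$ is positive.
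\end{enumerate}
Then, for every $\bm\mu \in \K_{>0}$, the vector $\log_t \Ccal_{\bm\Pcal(t), \bm c(t)}(\bm\mu(t))$ converges as $t \to +\infty$ to the tropical barycenter, that is, the greatest element, of the tropical polytope
\[
\Scal \coloneqq \{x \in \val \bm\Pcal \colon \tscalar{\val \bm c}{x} \leq \val \bm\mu\} \, .
\]
\end{theorem}

A point of the entropic central path is a quotient of two integrals. The proof in~\cite{AAGH20} finds the growth rate of each of them. It truncates the domain, bounds the tails by incomplete Gamma functions, lifts interior points of $\val\bm\Pcal$ to boxes inside $\bm\Pcal$, and removes two auxiliary parameters using the continuity of the tropical central path.

Two later works treat all self-concordant barriers. Allamigeon, Gaubert and Vandame~\cite[Theorem~11]{AGV22} obtain the same limit from estimates on the Hessian of the barrier. Allamigeon, Dadush, Loho, Natura and V\'egh~\cite{ADL25} introduce the \emph{max central path}, the entrywise supremum of a sublevel set of the objective, and point out that its logarithmic limit is related to the tropical central path. They show that it approximates the central path of any barrier with parameter $\vartheta$ within a factor $O(\vartheta)$~\cite[Section~10]{ADL25}. To apply either result to the entropic barrier, one must first know that this barrier is self-concordant with a bounded parameter. This rests on moment and variance inequalities for log-concave measures~\cite{BE15,Che21}.

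We borrow from~\cite{ADL25} the plan of comparing the central path with the max central path. Our contribution is a direct proof of this comparison for the entropic barrier (Lemma~\ref{lemma:midpoint}), in which the substitution $x \mapsto (x+y)/2$ bounds each of the two integrals by a multiple of the other. Their sizes never have to be determined, and the theory of self-concordance plays no role. Shrinking a convex set towards one of its points is a classical device. It appears, for instance, in the analysis of universal portfolios by Blum and Kalai~\cite{BK99}.

Section~\ref{sec:prelim} contains two facts on the specialization of polyhedra, and Section~\ref{sec:main} proves the theorem. Besides elementary convexity and calculus, these sections rely only on linear programming duality and the basic properties of $\K$. Section~\ref{sec:more} records two refinements that the proof does not need.

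\section{Preliminaries on Puiseux polyhedra and their specialization}\label{sec:prelim}

An element of $\K$ is a series $\bm z = \sum_{\alpha} a_\alpha t^\alpha$, with real coefficients and exponents, that converges absolutely for $t \gg 1$ and whose exponents form a finite set or a sequence decreasing to $-\infty$. It is positive when its leading coefficient is positive, and $\val 0 \coloneqq -\infty$. The field $\K$ is real closed~\cite{DS98}. A nonzero series is asymptotic to its leading term. Hence any finite list of polynomial equalities and inequalities between elements of $\K$ remains true after evaluation at $t \gg 1$, and
\begin{equation}\label{eq:log}
\log_t \bm z(t) = \val \bm z + O(1/\log t) \qquad \text{for } \bm z > 0 \, .
\end{equation}
On $\K_{\geq 0}$, the valuation is nondecreasing, and it turns sums into maxima and products into sums. In particular, $\val \scalar{\bm x}{\bm y} = \tscalar{\val \bm x}{\val \bm y}$ for $\bm x, \bm y \in \K_{\geq 0}^n$. We give $\T$ its order topology, so that $\R^n$ is open and dense in $\T^n$.

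The first fact is the principle behind Jeroslow's asymptotic linear programming~\cite{Jer73}. As in~\cite[Proposition~2]{AAGH20}, it is proved by evaluating a dual certificate.

\begin{proposition}\label{prop:lp}
Let $\bm\Qcal \subset \K^n$ be a nonempty polyhedron on which $\scalar{\bm a}{\cdot}$ is bounded above. Then this function has a maximum $\bm v$ on $\bm\Qcal$, and $\bm v(t)$ is the maximum of $\scalar{\bm a(t)}{\cdot}$ on $\bm\Qcal(t)$ for $t \gg 1$.
\end{proposition}

\begin{proof}
Write $\bm\Qcal = \{\bm x \colon \bm A \bm x \leq \bm b\}$. The duality theorem of linear programming~\cite[Chapter~7]{Sch86}, which holds over every real closed field, provides $\bm x$, $\bm\lambda$ and $\bm v$ such that
\[
\bm A \bm x \leq \bm b \, , \qquad \bm\lambda \geq 0 \, , \qquad \bm A^\top \bm\lambda = \bm a \, , \qquad \scalar{\bm a}{\bm x} = \scalar{\bm b}{\bm\lambda} = \bm v \, .
\]
These relations certify that the maximum is $\bm v$, and they remain true at $t \gg 1$.
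\end{proof}

The second fact only serves to ensure that the entropic barrier of $\bm\Pcal(t)$ is defined.

\begin{proposition}\label{prop:interior}
Under hypotheses \textup{(i)} and \textup{(ii)}, the polyhedron $\bm\Pcal(t)$ has nonempty interior for $t \gg 1$.
\end{proposition}

\begin{proof}
The set $\val\bm\Pcal$ is nonempty and regular, so it contains a nonempty open subset of $\R^n$. Suppose that $\scalar{\bm a}{\cdot}$ vanishes on $\bm\Pcal$ for some $\bm a \neq 0$. If $\bm x \in \bm\Pcal$ has no zero entry, two of the nonzero terms $\bm a_i \bm x_i$ must have the same valuation, since the sum of all these terms is zero. Thus $\R^n \cap \val\bm\Pcal$ is covered by finitely many hyperplanes, a contradiction. So $\bm\Pcal$ contains $n$ vectors with nonzero determinant. For $t \gg 1$, their values at $t$ and the origin are the vertices of an $n$-dimensional simplex in $\bm\Pcal(t)$.
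\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

We begin over the reals. Let $\Pcal \subset \R_{\geq 0}^n$ be a closed convex set with nonempty interior that contains $0$, and let $c \in \R_{>0}^n$ and $\mu > 0$. Set
\[
\ell(x) \coloneqq \frac{\scalar{c}{x}}{\mu} \, , \qquad Z \coloneqq \int_\Pcal e^{-\ell(x)} \, dx \, , \qquad \Qcal \coloneqq \{x \in \Pcal \colon \ell(x) \leq 1\} \, , \qquad M_j \coloneqq \max_{x \in \Qcal} x_j \, .
\]
Here $\ell \geq 0$ on $\Pcal$, $0 < Z < \infty$, and $\Qcal$ is compact. The vector $M = (M_1, \dots, M_n)$ is the point of the max central path with optimality gap $\mu$. We abbreviate $\Ccal_{\Pcal,c}(\mu)$ to $\Ccal$.

The description of $\Ccal$ as a mean is well known~\cite{BE15,AH16,AAGH20}. We include a proof to make clear that it does not depend on self-concordance.

\begin{proposition}\label{prop:mean}
The minimizer $\Ccal$ exists, is unique, and equals $Z^{-1} \int_\Pcal x \, e^{-\ell(x)} \, dx$.
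\end{proposition}

\begin{proof}
The function $f_\Pcal$ is convex by H\"older's inequality. It is finite on $\R_{<0}^n$, where it can be differentiated under the integral sign. Its gradient at $\theta \coloneqq -c/\mu$ is $m \coloneqq Z^{-1} \int_\Pcal x \, e^{-\ell(x)} \, dx$. By the definition of $f^*_\Pcal$, every $x \in \R^n$ satisfies
\[
\scalar{c}{x} + \mu f^*_\Pcal(x) \geq -\mu f_\Pcal(\theta) \, .
\]
Equality holds exactly when $\theta$ maximizes the concave function $\scalar{\cdot}{x} - f_\Pcal$, that is, when $x = m$. Finally, $m \in \interior\Pcal$. Otherwise, some affine function would vanish at $m$ and be positive on $\interior\Pcal$, although its mean for the density $e^{-\ell}/Z$ is its value at $m$.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lemma:midpoint}
We have $2^{-n-2} M \leq \Ccal \leq 2^n M$.
\end{lemma}

\begin{proof}
For $y \in \Pcal$, the map $x \mapsto (x+y)/2$ sends $\Pcal$ injectively into itself and has Jacobian $2^{-n}$. So every continuous function $g \geq 0$ on $\Pcal$ satisfies
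\begin{equation}\label{eq:midpoint}
\int_\Pcal g\Bigl(\frac{x+y}{2}\Bigr) \, dx \leq 2^n \int_\Pcal g(x) \, dx \, .
\end{equation}

For the lower bound, take $g(x) = x_j e^{-\ell(x)}$ and $y \in \Qcal$ with $y_j = M_j$. For $x \in \Pcal$,
\[
g\Bigl(\frac{x+y}{2}\Bigr) = \frac{x_j + M_j}{2} \, e^{-\ell(y)/2} \, e^{-\ell(x)/2} \geq \frac{M_j}{4} \, e^{-\ell(x)} \, ,
\]
because $e^{-1/2} \geq 1/2$. Thus \eqref{eq:midpoint} and Proposition~\ref{prop:mean} give $M_j Z/4 \leq 2^n Z \, \Ccal_j$.

For the upper bound, let $x \in \Pcal$. The point $e^{-\ell(x)/2} x$ lies on the segment $[0,x] \subset \Pcal$, and it belongs to $\Qcal$ because $u e^{-u/2} \leq 2/e < 1$ for all $u \geq 0$. Its $j$th entry is therefore at most $M_j$, which means that
\[
x_j e^{-\ell(x)} \leq M_j \, e^{-\ell(x/2)} \, .
\]
Integrating over $\Pcal$ and using \eqref{eq:midpoint} with $g = e^{-\ell}$ and $y = 0$, we get $Z \, \Ccal_j \leq 2^n M_j Z$.
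\end{proof}

Now let $\bm\Pcal$ and $\bm c$ satisfy (i) and (iii), and let $\bm\mu \in \K_{>0}$. In the same way as above, set
\[
\bm\Qcal \coloneqq \{\bm x \in \bm\Pcal \colon \scalar{\bm c}{\bm x} \leq \bm\mu\} \, , \qquad \bm M_j \coloneqq \max_{\bm x \in \bm\Qcal} \bm x_j \, .
\]
The maxima exist by Proposition~\ref{prop:lp}, as $0 \in \bm\Qcal$ and $\bm x_j \leq \bm\mu/\bm c_j$ on $\bm\Qcal$.

\begin{lemma}\label{lemma:barycenter}
The vector $\val \bm M$ is the greatest element of $\Scal$.
\end{lemma}

\begin{proof}
Let $\bm y \in \bm\Qcal$ be the average of $n$ points attaining $\bm M_1, \dots, \bm M_n$ respectively. Then $\bm M/n \leq \bm y \leq \bm M$, so $\val \bm M = \val \bm y \in \val\bm\Qcal \subset \Scal$.

Any point of $\Scal$ has the form $\val\bm x$ with $\bm x \in \bm\Pcal$ and $\val\scalar{\bm c}{\bm x} \leq \val\bm\mu$. The scalar $\bm s \coloneqq 1 + \scalar{\bm c}{\bm x}/\bm\mu$ then has valuation $0$. Moreover $\bm x/\bm s \in \bm\Qcal$, since $0 \in \bm\Pcal$, $\bm s \geq 1$ and $\scalar{\bm c}{\bm x} \leq \bm s \bm\mu$. Hence $\val\bm x = \val(\bm x/\bm s) \leq \val\bm M$.
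\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $t \gg 1$. Then $\bm\mu(t)$ and the entries of $\bm c(t)$ are positive, and $0 \in \bm\Pcal(t)$. The polyhedron $\bm\Pcal(t)$ has nonempty interior by Proposition~\ref{prop:interior}. It lies in $\R_{\geq 0}^n$ by Proposition~\ref{prop:lp}, since each function $\bm x \mapsto -\bm x_j$ has maximum $0$ on $\bm\Pcal$. By the same proposition, $\bm M_j(t)$ is the maximum of $x_j$ over $\{x \in \bm\Pcal(t) \colon \scalar{\bm c(t)}{x} \leq \bm\mu(t)\}$. So Lemma~\ref{lemma:midpoint} gives
\begin{equation}\label{eq:sandwich}
2^{-n-2} \bm M(t) \leq \Ccal_{\bm\Pcal(t), \bm c(t)}(\bm\mu(t)) \leq 2^n \bm M(t) \, .
\end{equation}
All entries here are positive, because the middle term is interior to $\bm\Pcal(t)$. After applying $\log_t$, both bounds tend to $\val\bm M$ by~\eqref{eq:log}. This is the tropical barycenter of $\Scal$ by Lemma~\ref{lemma:barycenter}.
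\end{proof}

\section{Weaker hypotheses and sharper constants}\label{sec:more}

Regularity is assumed in both~\cite{AAGH20} and~\cite[Theorem~11]{AGV22}. It can fail even for polyhedra of full dimension: the valuation of the cone $\{\bm x \in \K^2 \colon \bm x_1 \leq \bm x_2 \leq 2 \bm x_1\}$ is the diagonal of $\T^2$. Our proof covers such cases, with the same order of convergence as in~\cite{AGV22} for each fixed $\bm\mu$.

\begin{corollary}
Assume \textup{(i)} and \textup{(iii)}, and suppose that $\bm\Pcal(t)$ has nonempty interior for $t \gg 1$. For each $\bm\mu \in \K_{>0}$, the vector $\log_t \Ccal_{\bm\Pcal(t), \bm c(t)}(\bm\mu(t))$ is within $O(1/\log t)$ of the tropical barycenter of $\Scal$.
\end{corollary}

\begin{proof}
Hypothesis (ii) was used only through Proposition~\ref{prop:interior}, so \eqref{eq:sandwich} still holds. Apply \eqref{eq:log} and Lemma~\ref{lemma:barycenter}.
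\end{proof}

The constants of Lemma~\ref{lemma:midpoint} become linear in $n$, as in the comparison of~\cite{ADL25}, if the ratio of the homothety tends to $1$. Along the way we recover the inequality $\ell(\Ccal) \leq n$ of Kalai and Vempala~\cite{KV06}. The lower bound below is a weighted analogue of the Minkowski--Radon inequality for centroids~\cite[\S 34]{BF34}.

\begin{proposition}
In the setting of Lemma~\ref{lemma:midpoint}, we have $M/(n+2) \leq \Ccal \leq nM$.
\end{proposition}

\begin{proof}
Let $y \in \Pcal$, and let $g$ be $e^{-\ell}$ or $x_j e^{-\ell}$. The argument for \eqref{eq:midpoint} shows that, for $s \in [0,1/2]$,
\[
(1-s)^n \int_\Pcal g\bigl(x + s(y-x)\bigr) \, dx \leq \int_\Pcal g(x) \, dx \, ,
\]
with equality at $s = 0$. The derivative in $s$ of the integrand on the left is dominated on $\Pcal$ by a polynomial in $x$ times $e^{-\ell(x)/2}$. We may thus take the right derivative at $s = 0$, and obtain
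\[
\int_\Pcal \scalar{\nabla g(x)}{y - x} \, dx \leq n \int_\Pcal g(x) \, dx \, .
\]
For $g = e^{-\ell}$ and $y = 0$, this reads $\ell(\Ccal) \leq n$. So $\Ccal/n \in \Qcal$, and $\Ccal \leq nM$. For $g = x_j e^{-\ell}$ and $y \in \Qcal$ with $y_j = M_j$, we have
\[
\scalar{\nabla g(x)}{y - x} = \bigl(M_j - x_j - x_j \ell(y) + x_j \ell(x)\bigr) e^{-\ell(x)} \geq (M_j - 2x_j) \, e^{-\ell(x)}
\]
on $\Pcal$, and therefore $M_j - 2\,\Ccal_j \leq n \, \Ccal_j$.
\end{proof}

\end{document}
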